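# Iteration-Complexity of Frugal Splitting Algorithms with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the iteration-complexity of splitting algorithms depends on their memory, for finding a zero of a cocoercive operator plus $n$ maximal monotone operators. The algorithms are frugal (one call to each resolvent per iteration), possibly inexact and non-stationary, and keep $m$ vectors between iterations. Suppose the resolvents are called in parallel, as in Generalized Forward–Backward splitting, and $m$ is at least polylogarithmic. We show that the best pointwise bound after $k$ iterations is then
$$\min\{1/\sqrt k,\ n/(mk)\},$$
up to logarithmic factors. For $k\ge n^3$ the same holds whatever the order of the calls. The lower bound uses a nonlinear transport operator that responds to a long resolvent step only if its own dual variable has been stored.

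## 1. Introduction

### 1.1 Problem statement

Let $\mathcal H$ be a real Hilbert space, $A_1,\dots,A_n$ maximal monotone and $B$ $\frac12$-cocoercive. We consider the problem
$$\text{find } x\in\mathcal H \text{ such that } 0\in Bx+\tfrac1n\textstyle\sum_iA_ix. \tag{1}$$
This is the inclusion solved by Generalized Forward–Backward (GFB) splitting [2], with equal weights and the step-size absorbed in the operators.

For $u\in\mathcal H^n$ write $\bar u=\frac1n\sum_i u_i$ and $|u|^2=\frac1n\sum_i|u_i|^2$. Given pairs $v_i\in A_iu_i$, the termination criterion is
$$\operatorname{res}(u,v)=\big(|B\bar u+\bar v|^2+|u-\bar u|^2\big)^{1/2}.$$
The first term is the criterion of Liang, Fadili and Peyré [1]. The second measures the disagreement of the $u_i$. Algorithms start at the origin, whose distance $d_0$ to the fixed points of GFB is given by
$$d_0^2=\min\{|x|^2+|v-\bar v|^2:\ v_i\in A_ix,\ Bx+\bar v=0\}.$$

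Along GFB, res is at most the fixed point residual, so [1] gives $\operatorname{res}=O(d_0/\sqrt k)$, also in the presence of errors. Halpern's iteration improves this to $O(d_0/k)$ [9], which is optimal for fixed point problems [10]. Both methods store $n$ vectors.

Much work has gone into reducing this storage, known as lifting. Ryu [3] and Malitsky and Tam [4] proved that a stationary frugal resolvent splitting needs $n-1$ vectors; see [5–8] for extensions and new schemes. These lower bounds concern exact fixed points, and do not limit the accuracy of a non-stationary method after $k$ iterations. Oracle lower bounds such as [10, 11] ignore memory, while [13] computes the memory of a given method.

When all operators are subdifferentials, there is in fact no trade-off. Smoothing and acceleration [12, 11] give $O(d_0\log k/k)$ with a bounded number of vectors.

### 1.2 Contributions

Our main result, Theorem 1, shows that general monotone inclusions behave differently. It bounds the residual of every frugal scheme from below in terms of its memory. Theorem 3 provides matching algorithms.

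For parallel schemes, accuracy $\varepsilon$ therefore costs $\min\{\varepsilon^{-2},\,n/(m\varepsilon)\}$ iterations, up to logarithms. In particular, the exponent $1/2$ of [1] cannot be improved with memory independent of $n$. By Theorem 2 this remains true with adaptive parameters.

The lower bound builds on the classical chains that reveal a few coordinates per call, and on Woodworth and Srebro's idea [11] of choosing which summands carry each link. The upper bound uses monotonicity between time-shifts and a small-gain argument, in the manner of Zames and Falb [14]. Recomputing from a geometrically coarsened history is familiar from checkpointing [15] and convolution quadrature [16].

## 2. Iteration-complexity bounds

### 2.1 Preliminaries

Throughout, $k,n\ge2$, and $c,C$ denote positive absolute constants. We refer to [18] for monotone operator theory. For $b>0$, $J_{bA}$ is the resolvent, and
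$${}^bA=(b\,\mathrm{Id}+A^{-1})^{-1}=(\mathrm{Id}-J_{bA})/b$$
is the Yosida approximation, which is $b$-cocoercive. On $\mathcal H\times\mathcal H^n$, the operator
$$M(x,v)=\big(Bx+\bar v,\ (A_i^{-1}v_i-x)_i\big)$$
is maximal monotone. For $\mu>0$, let $w_\mu=(x_\mu,v_\mu)$ be the zero of $M+\mu\,\mathrm{Id}$. Then $v_{\mu,i}={}^\mu A_ix_\mu$, and monotonicity gives $|w_\mu|\le|w^\star|$ for every zero $w^\star$ of $M$.

### 2.2 Inexact frugal schemes

A *frugal scheme with lifting $m$ and depth $r\le n$* stores $m$ vectors, initially zero. An iteration proceeds as follows.

- It calls one resolvent $u_i=J_{b_iA_i}y_i$ for each $i$. These calls are grouped in $r$ successive rounds. It may also evaluate $B$ once, at any stage.
- Every argument is a linear combination of the stored vectors and of the outputs from earlier stages of the iteration.
- It ends by storing $m$ linear combinations of all these vectors.

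Coefficients, steps and grouping may change at every iteration and may depend on $k,m,n$, but not on the operators. Working memory within an iteration is unrestricted. GFB has $m=n$ and $r=1$, and the schemes of [3, 4] have $r\le n$.

As in [1], resolvent outputs may carry errors. The residual is measured at the exact pairs $(u_i,(y_i-u_i)/b_i)$ of the last iteration.

Let $\mathcal R(k,m,n,r)$ be the infimum over schemes of the worst residual after $k$ iterations. The worst case is over all problems (1) with $d_0\le1$ and all errors of norm at most $\eta=k^{-11}$.

### 2.3 Lower bounds

**Theorem 1 (Pointwise lower bound).** *Let $q=\min\{r,\log(nk)\}$. If $n\ge Cqm$, then*
$$\mathcal R(k,m,n,r)\ge c\min\Big\{\frac1{\sqrt{rk\log(rk)}},\ \frac{n}{qmk}\Big\}.$$
*With $r$ in place of $q$, this also holds for exact resolvents.*

**Theorem 2 (Adaptive schemes).** *Let $r=1$ and let the resolvents be exact. Allow the coefficients and steps to be arbitrary deterministic functions of everything observed so far. If $n\ge12mk$, some problem with $d_0\le1$ has $\operatorname{res}\ge c/\sqrt{k\log k}$ after $k$ iterations.*

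### 2.4 Upper bounds

**Theorem 3 (Pointwise upper bound).**

*(i) If $m\ge2$, then $\mathcal R(k,m,n,1)\le C\sqrt{\log k/k}$.*

*(ii) If $C\log^8k\le m\le n$, then $\mathcal R(k,m,n,1)\le Cn\log^{19}k/(mk)$.*

**Corollary.** *Let $C\log^8k\le m\le n/(Cq)$. Suppose that $r$ is bounded by a fixed power of $\log(nk)$, or that $k\ge rn^2/m^2$. Then, up to powers of $\log(nk)$,*
$$\mathcal R(k,m,n,r)\asymp\min\Big\{\frac1{\sqrt k},\ \frac n{mk}\Big\}.$$

The bounds do not match for deep schemes with short horizons. They also leave a gap when both $m<C\log^8k$ and $n\ll m\sqrt k$. The scheme behind (ii), described next, serves to prove sharpness and is not meant for practice.

**Normalization.** At the cost of one stored vector, replace $B$ by $B-B0$ and $A_i$ by $A_i+B0$. This changes neither res nor $d_0$. Solutions now satisfy $|\bar v|\le2|x|$, so $|w_\mu|\le\sqrt5\,d_0\le3$.

**Parameters.** For a large integer $L$, set
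$$H=2^L,\quad \mu=1/H,\quad \Lambda=L+1,\quad \delta=\tfrac1{8\Lambda},\quad \theta=(1+\delta)^{1/H},\quad K=64\Lambda LH.$$
Let $D$ be the least power of two above $2^{15}\Lambda^5$. The *delays* are the $\Lambda$ numbers $h_l=D2^l$, $l\in\mathbb Z$, that lie in $[1,H]$. They satisfy
$$\textstyle\sum_{l\ge j}1/h_l+\mu=2/h_j. \tag{2}$$

The *levels* are the integers $j\ge0$ with $h_j\le H$. Level $j$ partitions $\mathbb Z$ into *windows* of length $\tau_j=2^j$, ending at the multiples of $\tau_j$. The operator $\Pi_j$ averages a sequence over each such window, with weights proportional to $\theta^t$. We write $(Sx)_t=x_{t-1}$ and $j\vee l=\max\{j,l\}$.

**Dual variables.** Let $(x_t)$ be a sequence in $\mathcal H$ that vanishes for $t\le0$. For each level, define a sequence $c^j$ in $\mathcal H^n$, constant on the windows of level $j$ and zero for $t\le0$, by requiring for $t\ge1$ that
$$0\in\Pi_j(\Gamma^j_i-x)+A_i^{-1}c^j_i,\qquad \Gamma^j=\sum_l\frac{c^j-S^{h_l}c^{j\vee l}}{h_l}+\mu c^j. \tag{3}$$
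Thus long delays are read from coarser levels.

For a window $W$ of level $j$, let $c_W$ and $x_W$ be the values of $c^j$ and $\Pi_jx$ on $W$. Then (3) is the explicit recursion
$$c_{W,i}={}^{p_W}\!A_i\Big(x_W+\sum_lp_{W,l}\,c_{W_l,i}\Big),\qquad p_W=\mu+\sum_lp_{W,l}, \tag{4}$$
in which every $W_l$ precedes $W$:

- If $l\le j$, then $W_l=W-(h_l\vee\tau_j)$ and $0<p_{W,l}\le1/(h_l\vee\tau_j)$. For $h_l<\tau_j$ this holds because the first $h_l$ points of $W$ have total weight at most $h_l/\tau_j$.
- If $l>j$, then $W_l$ is the window of level $l$ containing $W-h_l$, and $p_{W,l}=1/h_l$.

At time $t$, the *age* of $W$ is $t-\max W$. The *retained* windows are $\{t\}$ and the earlier windows of each level $j$ with age at most $80\Lambda Lh_j$. There are $O(L^8)$ of them.

Run (4) over the retained windows, with $x_t=x$ and with zero for all other $c_W$. Let $\hat v_t(x)$ be the value obtained at $\{t\}$, and put
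$$\Phi_t(x)=2x-\sum_lh_l^{-1}(\Pi_{0\vee l}x)_{t-h_l}+Bx+\overline{\hat v_t(x)}.$$
The sum involves only earlier iterates.

> **Algorithm 1.** For $t=1,\dots,K$:
> 1. From $x=0$, repeat $x\leftarrow x-\frac2{25}\Phi_t(x)$ for $CL$ steps, and set $x_t=x$.
> 2. Update the averages $x_W$, and discard those that are too old.
>
> Finally, call $J_{\mu A_i}x_K$ for every $i$.

No dual variable is kept between two evaluations of $\Phi_t$.

## 3. A worst-case example

Let $\ell$ be the least positive integer such that $N=2rk\ell$ satisfies $2^{\ell-1}\ge24N$. Then $\ell=O(\log(rk))$.

A point of $\mathcal H$ is a pair $(s,\xi)$. The *chain part* $s$ lies in $\mathbb R^N$, with squared norm $\frac1N\sum_js_j^2$. The *key part* $\xi$ lies in a space with orthonormal basis $(\mathsf e_i)_{i\le n}$, $(\mathsf g_{i,t})_{i\le n,\,t\le k}$. The key of operator $i$ is $\kappa_i=\mathsf e_i-\bar{\mathsf e}$.

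With the convention $s_0=1$, let
$$\Sigma=\{s:1\ge s_1\ge\dots\ge s_N\ge0\},\qquad\psi(z)=z-\tfrac{z^2}2,\qquad\Psi(z)=\tfrac{z^2}2-\tfrac{z^3}6.$$
A *profile* is a vector $a\in[0,2]^N$, completed by $a_{N+1}=0$. It defines on $\Sigma$ the maps
$$F_j(s)=\tfrac12(a_j+a_{j+1})\psi(s_j)-a_j\psi(s_{j-1}),$$
$$I(s)=\tfrac12\sum_{j=1}^Na_j\big(\Psi(s_{j-1})-\Psi(s_j)\big)\in[0,\tfrac13],\qquad G^a=e^IF.$$
The map $F$ is an upwind discretization of transport with speed $a$.

Given $\epsilon>0$, put $\rho=12\epsilon$ and $\chi(\xi)=(1-2|\xi|/\rho)_+$. For profiles $a^1,\dots,a^n$, define
$$T_i(s,\xi)=\Big(\epsilon N\chi(\xi)^2G^{a^i}(s)+\tfrac\epsilon8(\mathbf 1+s)+\mathcal N_\Sigma(s),\ \ \kappa_i+\xi/\rho\Big),$$
where $\mathcal N_\Sigma$ is the normal cone. We shall require
$$\frac1n\sum_ia^i_j=1\quad(j\le N),\qquad\epsilon^2N\le\frac1{144},\qquad\epsilon^2N\mathcal E\le16, \tag{5}$$
where $\mathcal E=\frac1n\sum_i\sum_{j=1}^N(a^i_{j+1}-a^i_j)^2$. The hard problem is
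$$B=0,\qquad A_i=\mu\,\mathrm{Id}+{}^\mu T_i,\qquad\text{here with }\mu=\epsilon/64. \tag{6}$$

With $y'=y/(1+b\mu)$ and $b'=\mu+b/(1+b\mu)$, we have
$$J_{bA_i}y=(1-\mu/b')J_{b'T_i}y'+(\mu/b')y'.$$
So a scheme run on the $A_i$ is a scheme of the same lifting and depth run on the $T_i$. An error in $J_{b'T_i}$ corresponds to a smaller error in $J_{bA_i}$. From now on, calls refer to the $T_i$.

A call $(s,\xi)=J_{bT_i}(y,\zeta)$ is *open* if $b>2\rho$ and $\chi(\xi)>0$. We shall see that only open calls can travel far along the chain, and that small memory permits few of them.

## 4. Proofs

### 4.1 Preparatory lemmata

Lemmas 1–4 concern Section 3 and assume (5).

**Lemma 1.** *Each $T_i$ is maximal monotone, and $\frac\epsilon8$-strongly monotone with respect to $s$. The operator $M$ built from the $T_i$ and $B=0$ has a zero $w^\star=(x^\star,v^\star)$ with $x^\star=(\mathbf 1,0)$ and $|w^\star|^2\le3$.*

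*Proof.* Let $h\in\mathbb R^N$ and $h_0=0$, and let dots denote unnormalized scalar products. Put
$$X=\sum_ja_j\big(\psi(s_j)-\psi(s_{j-1})\big)h_j,\qquad Y=I'(s)h,\qquad Q=\sum_ja_j(s_{j-1}-s_j)h_j^2.$$
Since $\partial_jI=\frac12(a_{j+1}-a_j)\psi(s_j)$, we have $h\cdot F=X+Y$.

We also have $0\le\psi(s_{j-1})-\psi(s_j)\le s_{j-1}-s_j$ and $\sum_ja_j(\psi(s_{j-1})-\psi(s_j))\le1$. So Cauchy–Schwarz gives $X^2\le Q$. Regrouping terms,
$$h\cdot F'h=\tfrac12\sum_ja_j\psi'(s_{j-1})(h_j-h_{j-1})^2+\tfrac12Q\ge\tfrac12X^2.$$
Hence
$$h\cdot(G^a)'h\ge e^I\big(\tfrac12X^2+Y(X+Y)\big)\ge\tfrac12e^I(X+Y)^2.$$

Along a segment with direction $(h,\dot\xi)$, the derivative of $h\cdot\chi^2G^a$ is therefore, almost everywhere, at least
$$e^I\big(\tfrac12\chi^2(X+Y)^2+2\chi\dot\chi(X+Y)\big)\ge-3\dot\chi^2\ge-12|\dot\xi|^2/\rho^2.$$
After multiplication by $\epsilon$, this is compensated by the term $|\dot\xi|^2/\rho$ from the key part. The term $\frac\epsilon8s$ supplies the strong monotonicity. A continuous monotone map on a nonempty closed convex set, plus the normal cone of that set, is maximal monotone [17, Theorem 3].

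Next, $G^a_j(\mathbf 1)=\frac14(a_{j+1}-a_j)$. Its mean over $i$ is $\bar G=(0,\dots,0,-\frac14)$. The vector $g=\epsilon N\bar G+\frac\epsilon4\mathbf 1$ satisfies
$$\langle g,s-\mathbf 1\rangle=\tfrac\epsilon4\Big(\tfrac1N\sum_js_j-s_N\Big)\ge0\qquad(s\in\Sigma),$$
so $-g\in\mathcal N_\Sigma(\mathbf 1)$. Thus $v_i^\star=\big(\epsilon N(G^{a^i}(\mathbf 1)-\bar G),\ \kappa_i\big)$ belongs to $T_ix^\star$. These vectors have mean zero, and $|v^\star|^2\le\epsilon^2N\mathcal E/16+1\le2$. ∎

**Lemma 2.** *Let $(s,\xi)=J_{bT_i}(y,\zeta)$, where $y_j=0$ for $j>j_0$. If the call is not open, or if $a^i_{j_0+1}=0$, then $s_j=0$ for $j\ge j_0+\ell$.*

*Proof.* Write $a=a^i$ and $\psi_j=\psi(s_j)$. For $j>j_0$,
$$\sum_{l\ge j}F_ls_l=\tfrac12a_j\psi_js_j-a_j\psi_{j-1}s_j+\sum_{l>j}a_l\big[\tfrac12\psi_ls_l+\tfrac12\psi_{l-1}s_{l-1}-\psi_{l-1}s_l\big].$$
Each bracket is at least $\frac12(1-s_{l-1}/2)(s_l-s_{l-1})^2\ge0$. So the sum is at least $-a_js_{j-1}s_j$.

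Setting the coordinates $l\ge j$ of $s$ to zero gives a point of $\Sigma$. Test the resolvent inclusion against that point. If $s_j>0$, we obtain
$$s_j+b\epsilon/8\le\tfrac32b\epsilon N\chi(\xi)^2a_js_{j-1}\le3b\epsilon Ns_{j-1}.$$
Therefore $s_j=0$ if $\chi(\xi)a_j=0$, or if $s_{j-1}\le1/(24N)$.

The remaining case is $b\le2\rho=24\epsilon$. Then (5) gives $s_j\le s_{j-1}/2$ for all $j>j_0$, so $s_{j_0+\ell-1}\le1/(24N)$. Since $s$ is nonincreasing, the claim follows. ∎

The exact key output of a call is $\xi=\frac\rho{\rho+b}(\zeta-b\kappa_i)$. We choose the error at iteration $t$ so that $\kappa_i$ is replaced by $\kappa_i+\eta\mathsf g_{i,t}$ in this formula. Its norm is at most $\rho\eta\le\eta$. Let $U_t$ be the set of indices whose call at iteration $t$ is open.

**Lemma 3.** *We have $|U_t|\le(m+1)\min\{3r,\ 5\log(2n/\eta^2)\}$. The first bound also holds without errors. For non-adaptive schemes, the sets $U_t$ do not depend on the profiles.*

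*Proof.* The key parts obey an affine recursion in which the profiles do not appear. This proves the last claim.

Let $V$ be spanned by $\bar{\mathsf e}$ and the key parts of the vectors stored before iteration $t$. Then $\dim V\le m+1$, and $V$ is orthogonal to every $\mathsf g_{j,t}$.

An open call satisfies $|\zeta/b-\kappa_i|=|\xi/b+\xi/\rho|\le\frac34$. So for $i\in U_t$ there are $z_i\in V$ and scalars $\lambda_{ij}$ such that
$$\Big|\mathsf e_i-\sum_j\lambda_{ij}(\mathsf e_j+\eta\mathsf g_{j,t})-z_i\Big|\le\tfrac34, \tag{7}$$
where $\lambda_{ij}=0$ unless $j$ is called in an earlier round than $i$.

Take $U\subset U_t$ of size $u$, and let $\Theta=\mathrm{Id}-(\lambda_{ij})_{i,j\in U}$. Then $\det\Theta=1$. The $\mathsf e$-coordinates of (7) show that $\Theta$ is within squared Frobenius distance $9u/16$ of a matrix of rank at most $m+1$. Its singular values therefore satisfy
$$\textstyle\sum_{j>m+1}\sigma_j^2\le9u/16.$$
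If $U$ lies in a single round, then $\Theta=\mathrm{Id}$ and $u\le\frac{16}7(m+1)$. Summing over the rounds gives the first bound.

Now take $U=U_t$. The $\mathsf g$-coordinates of (7) give $\sum_j\lambda_{ij}^2\le\eta^{-2}$, hence $\sigma_1^2\le2n/\eta^2$. We may assume $u\ge4(m+1)$. The AM–GM inequality then yields
$$1=\textstyle\prod_j\sigma_j^2\le(2n/\eta^2)^{m+1}(3/4)^{3u/4},$$
which gives the second bound. ∎

**Lemma 4.** *Problem (6) has $d_0\le\sqrt3$. If all chain outputs of the last iteration vanish beyond coordinate $N/2$, then $\operatorname{res}\ge\epsilon/32$.*

*Proof.* Let $M$ and $w_\mu$ be built from the $T_i$. Then $A_ix_\mu=v_{\mu,i}-\bar v_\mu$, so $d_0\le|w_\mu|\le\sqrt3$.

Write the last pairs as $u_i=p_i+\mu c_i$ and $v_i=\mu u_i+c_i$, with $c_i\in T_ip_i$. Put $w=(\bar u,c)$. The vector $(\bar c,p-\bar u)+\mu w=(\bar v,u-\bar u)$ has norm res. By Lemma 1 and the support assumption,
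$$\begin{aligned}\frac\epsilon{16}&\le\langle p-x^\star,c-v^\star\rangle=\langle(\bar c,p-\bar u),\,w-w^\star\rangle\\&\le(\operatorname{res}+\sqrt3\mu)|w-w^\star|-\mu|w-w^\star|^2\le\frac{(\operatorname{res}+\sqrt3\mu)^2}{4\mu}.\end{aligned}$$
Substituting $\mu=\epsilon/64$ proves the claim. ∎

The remaining lemmata use the notation and normalization of Section 2.4.

**Lemma 5.** *Let $0<\mu\le1$ and $|x-x_\mu|\le3\mu^2$. Then the calls $u_i=J_{\mu A_i}x$ have $\operatorname{res}\le25\mu$.*

*Proof.* We have $|v-v_\mu|\le3\mu$, so $|u-\bar u|\le|u-x|=\mu|v|\le6\mu$. Since $Bx_\mu+\bar v_\mu=-\mu x_\mu$ and $B$ is $2$-Lipschitz, $|B\bar u+\bar v|\le3\mu+3\mu+18\mu$. ∎

Let $(x_t)$ be produced by Algorithm 1, with resolvent errors at most $H^{-11}$. Let $c^j$ be the exact solution of (3) for this sequence. Put $v=c^0$ and
$$\varphi=\sum_l\frac{x-S^{h_l}\Pi_{0\vee l}x}{h_l}+\mu x+Bx+\bar v,\qquad Z=\max_{j,\ 1\le t\le K}\max\{|x_t|,|c^j_t|\}.$$

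**Lemma 6.** *For large $L$ and $1\le t\le K$, we have $|\varphi_t|\le H^{-9}(Z+1)$.*

*Proof.* For $W$ of level $j$, let $V(W)=4^{-j}\exp(\delta\operatorname{age}(W)/h_j)$.

If $l\le j$, then $p_{W,l}(V(W_l)-V(W))\le2\delta V(W)/h_j$. If $l>j$, then $V(W_l)\le\frac14e^\delta V(W)\le\frac12V(W)$. With (2) and $2\delta\Lambda=\frac14$, this gives
$$\textstyle\sum_lp_{W,l}V(W_l)\le p_WV(W).$$

Let $E_W$ be the norm of the error in $c_W$ caused by discarding old windows. On retained windows, (4) gives $p_WE_W\le\sum_lp_{W,l}E_{W_l}$. On discarded windows, $E_W\le Z$ and $V(W)\ge4^{-L}e^{10L}\ge H^{12}$. By induction in time, $E_W\le H^{-12}ZV(W)$. In particular,
$$|\hat v_t(x_t)-v_t|\le H^{-12}Z.$$
The same induction shows that resolvent errors change the computed values by at most $H^{-11}/\mu=H^{-10}$.

The map $\Phi_t$ is $2$-strongly monotone and $5$-Lipschitz, so step 1 iterates a contraction of ratio $\sqrt{21}/5$. If $x^\circ$ is the zero of $\Phi_t$, then $CL$ steps give $|x_t-x^\circ|\le H^{-12}|x^\circ|+CH^{-10}$. Hence $|\Phi_t(x_t)|\le CH^{-10}(Z+1)$. Finally, $\varphi_t=\Phi_t(x_t)+\bar v_t-\overline{\hat v_t(x_t)}$. ∎

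For the rest of the analysis, keep $\varphi$ unchanged but redefine the past by $x_t=x_\mu$ and $c^j_t=v_\mu$ for $t\le0$. This adds to the equations the forcing term
$$\iota_t=-\sum_{h_l\ge t}w_\mu/h_l\qquad(t\ge1).$$
Its dual component enters (3) in the same way at every level.

Put $w=(x,v)$, $d^j=v-c^j$, $\Delta_h=\mathrm{Id}-S^h$ and $\mathcal D=\sum_l\Delta_{h_l}/h_l$. For all $t\le K$,
$$f\in\mathcal Dw+\mu w+Mw,\qquad f=\iota+(\varphi,0)-\sum_{l\ge1}h_l^{-1}S^{h_l}(x-\Pi_lx,\ d^l), \tag{8}$$
with $f_t=0$ for $t\le0$.

We use the norm $\|g\|^2=\sum_t\theta^t|g_t|^2$ and its scalar product. The $\Pi_j$ are orthogonal projections for it. Since $|\iota_t|\le2|w_\mu|/t$ and $\iota_t=0$ for $t>H$, we have $\|\iota\|\le12$.

Sequences are cut off after time $K$. This does not affect the tested equations, because $S$ is causal and $K$ ends a window of every level. For a delay $h$, we have $\theta^h-1\le\delta h\mu$, and
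$$\langle S^hg',g\rangle=\theta^h\langle g',g\rangle+\langle S^hg',\Delta_hg\rangle,\qquad\langle\Delta_hg,g\rangle\ge\tfrac12\|\Delta_hg\|^2-\tfrac12\delta h\mu\|g\|^2. \tag{9}$$

**Lemma 7.** *Let $\sigma=5\Lambda\|f\|$. Then $\mu\|w-w_\mu\|\le2\|f\|$, and $\|\Delta_hw\|\le h\sigma$ for every delay $h$. If $E\subset\mathbb Z$ meets each window of level $j$ in at most $h$ points, then*
$$\|\mathbf 1_E(w-\Pi_jw)\|^2\le2h\tau_j\sigma^2. \tag{10}$$

*Proof.* Testing (8) against $w-w_\mu$ and using (9) gives the first claim.

Next subtract (8) at times $t$ and $t-h$, and test against $g=\Delta_hw$. Monotonicity and (9) give
$$\frac1{2h}\|\Delta_hg\|^2+\frac\mu2\|g\|^2\le\langle\Delta_hf,g\rangle\le\delta h\mu\|f\|\|g\|+\theta^{h/2}\|f\|\|\Delta_hg\|.$$
The first term on the right is at most $\frac\mu2\|g\|^2+\frac12\delta^2h\|f\|^2$. It follows that $\|\Delta_h^2w\|\le3h\|f\|$.

Now sum the identity $\Delta_h/h=\Delta_{2h}/(2h)+\Delta_h^2/(2h)$ over successive delays. This gives
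$$\|\Delta_hw\|/h\le\tfrac32L\|f\|+\mu\|\Delta_Hw\|\le\sigma.$$

For $t$ in a window $W$ of level $j$, Cauchy–Schwarz gives
$$\theta^t|w_t-(\Pi_jw)_t|^2\le2\tau_j\sum_{s\in W}\theta^s|w_s-w_{s-1}|^2.$$
Summing over $t\in E$ proves (10). ∎

**Lemma 8.** *Let $e^j=\Pi_jv-c^j$ and $\alpha^j=e^j/h_j$. Then $\sum_{j\ge1}\|\alpha^j\|^2\le48\Lambda^2\sigma^2/D$.*

*Proof.* Write $d^j=e^j+o^j$, where $o^j=v-\Pi_jv$. Let $u_i\in A_i^{-1}v_i$ be the element given by (3) at level $0$. Monotonicity between levels $0$ and $j$ gives
$$\langle\Gamma^0-\Gamma^j,e^j\rangle\le\langle u,o^j\rangle.$$

To bound the right side, note that $f-\mathcal Dw=(Bx+\bar v,\,u-x)+\mu w$. Pair this with $w-\Pi_jw$. The terms coupling $x$ and $v$ cancel, and those in $B$ and $\mu$ are nonnegative. By Lemma 7,
$$\langle u,o^j\rangle\le\langle f-\mathcal Dw,\ w-\Pi_jw\rangle\le4\Lambda\tau_j\sigma^2.$$

On the left side, (2) gives
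$$\Gamma^0-\Gamma^j=\frac2{h_j}d^j+\sum_{l<j}\frac{\Delta_{h_l}d^j}{h_l}+\sum_{0<l<j}\frac{S^{h_l}d^l}{h_l}.$$
Fix $l<j$ and write $h=h_l$. Since $o^j\perp e^j$, (9) gives $\langle\Delta_ho^j,e^j\rangle=-\langle S^ho^j,\Delta_he^j\rangle$. The sequence $\Delta_he^j$ is supported on at most $h$ points of each window. By (10), this product is at most $2\sqrt{h\tau_j}\,\sigma\|\Delta_he^j\|$ in absolute value. Therefore
$$\frac1h\langle\Delta_hd^j,e^j\rangle\ge\frac{\|\Delta_he^j\|^2}{4h}-\frac{\delta\mu}2\|e^j\|^2-4\tau_j\sigma^2.$$

If $0<l<j$, then $o^l$ is orthogonal to both $e^l$ and $e^j$. So (9), (10) and Young's inequality give
$$\frac1h\langle S^hd^l,e^j\rangle\ge\frac{\theta^h}h\big(\langle e^l,e^j\rangle-\|e^l\|^2\big)-\frac{\|\Delta_he^j\|^2}{4h}-4\tau_j\sigma^2.$$

Add these estimates and divide by $h_j$:
$$\big(2-\tfrac1{16}\big)\|\alpha^j\|^2+\sum_{0<l<j}\theta^{h_l}\Big(\langle\alpha^l,\alpha^j\rangle-\frac{h_l}{h_j}\|\alpha^l\|^2\Big)\le\frac{12\Lambda\sigma^2}D.$$

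Finally, sum over $j$ and put $\Omega=\sum_j\|\alpha^j\|^2$. Expanding $\|\sum_j\alpha^j\|^2\ge0$ gives $\sum_{l<j}\langle\alpha^l,\alpha^j\rangle\ge-\Omega/2$. The factors $\theta^{h_l}$ change this sum by at most $\delta\Lambda\Omega/2=\Omega/16$. Also $\sum_{j>l}h_l/h_j\le1$. The left side is thus at least
$$\big(2-\tfrac18-\tfrac12-(1+\delta)\big)\Omega\ge\Omega/4.\qquad∎$$

### 4.2 Proofs of main results

**Proof of Theorem 1.** Let $\nu=O(qm)$ be the bound of Lemma 3. By assumption, $p=\lfloor n/(4\nu)\rfloor\ge1$. Set
$$\epsilon=\min\Big\{\frac p{2k},\ \frac1{12\sqrt N}\Big\}.$$
The sets $U_t$ are now determined, before any profile has been chosen. Put $U_t=\emptyset$ for $t\notin[1,k]$.

Let epoch $e$ consist of the iterations $(e-1)p<t\le ep$. For $e\ge0$, let $P_e$ be the set of indices with no open call in epochs $e$ and $e+1$. Then $|P_e|\ge n-2p\nu\ge n/2$.

Define
$$a^i_j=\frac n{|P_e|}\mathbf 1_{i\in P_e}\qquad\text{at } j=epr\ell,$$
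interpolate linearly in $j$, and restrict to $1\le j\le N$. These profiles lie in $[0,2]$ and have mean one. Moreover $\mathcal E\le4+4N/(pr\ell)^2$, so $N\mathcal E\le4N+16k^2/p^2$. Hence (5) holds.

If $i$ has an open call in epoch $e$, then $i\notin P_{e-1}\cup P_e$. So $a^i$ vanishes on $[(e-1)pr\ell,\ epr\ell]$.

Number the rounds of the whole run $1,\dots,rk$. We claim that after round $\pi$, every chain part vanishes beyond coordinate $\pi\ell$. Indeed, apply Lemma 2 inductively with $j_0=(\pi-1)\ell$. Each call of round $\pi$ either is not open or has $a^i_{j_0+1}=0$. Linear combinations and our errors do not enlarge supports.

Since $rk\ell=N/2$, Lemma 4 gives $\operatorname{res}\ge\epsilon/32$ and $d_0\le\sqrt3$. Rescaling the operators to $x\mapsto A_i(\sqrt3x)/\sqrt3$ proves the bound. For exact resolvents, take $\nu=3r(m+1)$. ∎

**Proof of Theorem 2.** Take $\epsilon=1/(12\sqrt N)$ and build the profiles during the run. The queries of iteration $t$ determine $U_t$, and $|U_t|\le6m\le n/(2k)$ by Lemma 3. For $(t-1)\ell<j\le t\ell$, set
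$$a^i_j=\frac n{n-|U_t|}\mathbf 1_{i\notin U_t}.$$
For $k\ell<j\le N$, set $a^i_j=1$.

By Lemma 2, the answers at iteration $t$ have $s_j=0$ for $j\ge t\ell$. At such points $G^a$ depends only on $a_1,\dots,a_{t\ell}$. Later choices therefore leave these answers unchanged.

For each $j\le N$ we have $\frac1n\sum_i(a^i_j-1)^2\le1/k$. Each of the $k$ changes of block thus contributes at most $4/k$ to $\mathcal E$, and $\mathcal E\le8$. So (5) holds. Lemma 4 and rescaling finish the proof. ∎

**Proof of Theorem 3.** (i) For $\mu\le1$, the map $\mathcal B=B+\frac1n\sum_i{}^\mu A_i$ is $\frac\mu3$-cocoercive. Hence
$$x\mapsto\frac{x-\frac\mu3\mathcal Bx}{1+\mu^2/3}$$
is a contraction of ratio $(1+\mu^2/3)^{-1}$, with fixed point $x_\mu$. Each application is one frugal iteration storing $x$ and $B0$. The accumulated error is at most $\eta/\mu^2$.

Take $\mu=C\sqrt{\log k/k}$. Then $k-2$ applications give $|x-x_\mu|\le3\mu^2$, and Lemma 5 applies. If this $\mu$ exceeds one, use Lemma 5 with $\mu=1$ and $x=0$.

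(ii) Since $(x-\Pi_lx,\,d^l)=(w-\Pi_lw)+(0,e^l)$, formula (8) and Lemmas 7 and 8 give
$$\|f\|\le12+\|\varphi\|+2\sum_{l\ge1}\big(\|\alpha^l\|+2\sigma/D\big)\le12+\|\varphi\|+90\Lambda^{5/2}D^{-1/2}\|f\|.$$
By the choice of $D$, it follows that $\|f\|\le24+2\|\varphi\|$.

The same lemmata give $\|e^j\|\le H\|f\|$ and $\|w-w_\mu\|\le2H\|f\|$, so $Z\le3+3H\|f\|$. Also $H^4\le\theta^{K/2}\le H^6$. For large $L$, Lemma 6 then yields
$$\|\varphi\|\le\sqrt K\,H^{-3}(4+3H\|f\|)\le1+\tfrac14\|f\|.$$
Thus $\|f\|\le52$, and
$$|x_K-x_\mu|\le\theta^{-K/2}\,2H\|f\|\le104H^{-3}\le\mu^2.$$
Lemma 5 gives $\operatorname{res}\le25/H$.

It remains to run Algorithm 1 as a frugal scheme. Choose $P=O(L^8)$ bounding both the number of retained windows and the number of shared vectors. The shared vectors are the averages $x_W$, their running sums, $B0$, the trial point and an accumulator.

For one index $i$, recursion (4) takes at most $P$ successive resolvent calls and $P$ vectors. With lifting $m\ge2P$, at least $m/(3P)$ indices can be processed at once. The other resolvents are called at zero and ignored. One evaluation of $\Phi_t$ therefore takes $O(P^2n/m)$ iterations of depth one, with fixed coefficients.

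There are $O(KL)$ evaluations, for a total of at most $CL^{19}2^Ln/m$ iterations. Choose the largest $L$ for which this is at most $k$, and insert idle iterations as needed. Then $H\le k$, so the errors are admissible, and $25/H\le Cn\log^{19}k/(mk)$. If no sufficiently large $L$ fits, then $k\le Cn/m$ and (i) already gives the bound. ∎
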